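\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{D_{KL}}

\title{Generalization Bounds of Stochastic Modified Equations\\ for Non-convex Learning: A Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard continuous-time model of a stochastic gradient method is its stochastic modified equation (SME), whose diffusion matrix contains the empirical covariance of the gradients. The dimension-free generalization bounds known for Langevin dynamics do not apply to it. Replacing one example changes the diffusion matrix, and the two path laws are then typically mutually singular. Mou, Wang, Zhai and Zheng (2017) left this case open.

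We show that the worst-case generalization error of the SME of Stochastic Gradient Langevin Dynamics, over non-convex $L$-Lipschitz objectives in any dimension, has a phase transition. Let $n$ be the sample size, $T$ the training time, $\eta$ the step size, $\beta$ the inverse temperature, and $\kappa=\eta\beta L^2/2$. For $\kappa<1$ the error has order $L\sqrt{\beta T}/n$, with no smoothness assumption. For $\kappa>16$ it has order $L\sqrt{\beta T/n}$, up to a logarithm. Raising the gradient noise by a constant factor thus shortens the time needed to overfit from $n^2$ steps to about $n$. The first result follows from a substitute for Girsanov's theorem: a dimension-free Hellinger bound for two diffusions with different, merely measurable, diffusion matrices. The second combines a PAC-Bayesian bound valid at every temperature with an objective on which the diffusion reads the training set off its own noise.
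\end{abstract}

\section{Introduction}
Algorithm-dependent generalization bounds aim to explain why a model that is able to memorize its training set does not do so when it is trained by a stochastic gradient method. For non-convex objectives, the most general explanations rest on noise. \citet{mou} proved that Langevin dynamics, and Stochastic Gradient Langevin Dynamics (SGLD) with small steps, have expected generalization error $O(L\sqrt{\beta T}/n)$. Their bound depends neither on the dimension nor on the smoothness of the objective.

The noise behind that result is isotropic and independent of the data. The noise that comes from sampling the gradients is neither. Given a sample $S=(z_1,\dots,z_n)$ of i.i.d.\ examples and an objective $f$, write
\[
F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad
\Sigma_S(w)=\frac1n\sum_{i=1}^n\nabla f(w;z_i)\nabla f(w;z_i)^\top-\nabla F_S(w)\nabla F_S(w)^\top .
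\]
The stochastic modified equation \citep{litaie} of SGLD with step size $\eta$ and inverse temperature $\beta$ keeps both sources of noise:
\begin{equation}\label{sme}
dW_t=-\nabla F_S(W_t)\,dt+\sqrt{\eta}\,\Sigma_S(W_t)^{1/2}\,dB'_t+\sqrt{2/\beta}\,dB_t .
\end{equation}
Here $B$ and $B'$ are independent Brownian motions in $\R^d$. With mini-batches, $\eta$ is the step size divided by the batch size. \citet[Section 1.1]{mou} note that their results do not extend directly to equations with a data-dependent diffusion term, and suggest them as a further target. This paper takes up that question.

We assume $\|\nabla f\|\le L$. For a test loss $\ell$ with values in $[0,1]$, which need not equal $f$, the generalization error of an output $W$ is
\[
\err(W)=\E_{\mathcal A}\Big[\E_z\,\ell(W;z)-\frac1n\sum_{i=1}^n\ell(W;z_i)\Big],
\]
where $\E_{\mathcal A}$ averages over the randomness of training. The horizon is $T=N\eta$, which corresponds to $N\ge2$ steps. Unless we say otherwise, the output is $W_\tau$, where $\tau$ is an independent uniform time in the last step $[T-\eta,T]$. The strength of the gradient noise relative to the injected noise is
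\[
\kappa=\tfrac12\,\eta\beta L^2 .
\]
Our main results are the following.

\begin{theorem}[Uniform Stability, Informal]
If $\kappa<1$, then in every dimension and without any smoothness of $f$,
\[
|\E\,\err(W_\tau)|\le O\Big(\frac{L\sqrt{\beta T}}{(1-\kappa)^{5/2}\,n}\Big).
\]
The rate $L\sqrt{\beta T}/n$ is attained whenever it is at most one.
\end{theorem}

\begin{theorem}[PAC-Bayesian Theory, Informal]
For every $\kappa$ and a Gaussian initialization, with high probability and up to the usual confidence term,
\[
|\err(W_\tau)|\le O\left(\sqrt{\frac\beta n\int_0^T\Big(\E\|\nabla F_S(W_t)\|^2+\frac{\eta\,\E\tr\Sigma_S(W_t)}{\max(\eta,T-t)}\Big)dt}\right)\le O\Big(L\sqrt{\frac{\beta T}{n}}\Big).
\]
\end{theorem}

\begin{theorem}[Loss of Stability, Informal]
For every fixed $\kappa>16$ there are smooth $L$-Lipschitz objectives with
\[
\E\,\err(W_\tau)\ge\Omega\Big(\min\Big\{1,\ \frac{L}{\log(nN)}\sqrt{\frac{\beta T}{n}}\Big\}\Big).
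\]
\end{theorem}

Since $\beta L^2T=2\kappa N$, the worst-case error is of order $\sqrt N/n$ on one side of the transition and about $\sqrt{N/n}$ on the other. Below the transition, the Langevin rate holds even for discontinuous gradients, such as those produced by ReLU units. Above it, the slower PAC-Bayesian rate is the true one. We also show that a bound on the Hessian restores the $1/n$ rate at every temperature (Proposition~\ref{smooth}). We do not determine the behavior for $1\le\kappa\le16$.

\subsection{Related Work}
The bounds of \citet{mou} have been made data-dependent \citep{negrea,liluoqiao} and uniform in time \citep{farghly,futami}. In these works the injected noise is independent of the sample, and any mini-batch noise is handled in discrete time. \citet{harel} treat general Markov processes, but need a stationary law of Gibbs form with a controlled potential, which \eqref{sme} does not provide. \citet{wangmao} study a Gaussian discretization of the SME and pay an information cost at every step. A cost of this kind diverges when the mesh is refined with the equation held fixed. Bounds through fractal dimensions \citep{simsekli,tuci} allow state-dependent noise, but keep a term that measures the dependence between the sample and the trajectory. To our knowledge, no dimension-free stability bound for \eqref{sme} was known, even for smooth objectives.

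Distances between the marginals of diffusions with different diffusion matrices are estimated by \citet{brs} and \citet{renwang}. Those estimates involve derivatives of the diffusion matrices. They also involve the Fisher information of a marginal, or constants that depend on the dimension. Theorem~\ref{paths} below involves none of these.

Our tools have several sources. The condition $\kappa<1$ implies a form of the condition of \citet{cordes}, under which non-divergence equations can be solved by an $L^2$ perturbation of the Laplacian; see also \citet{talenti}. Lemma~\ref{norms} is a Gaussian, parabolic version of their estimate, centered at a point. We pass from it to the Hellinger distance with the inequality of \citet{glaeser}. The PAC-Bayesian proof turns a martingale into a drift, as in \citet{emz}, and then uses the transport argument of \citet{dmm}. The lower bound uses iterated homogenization \citep{blp}. It is inspired by the non-uniqueness examples of \citet{nadirashvili} and \citet{safonov}. Those examples show instability under almost everywhere convergence of the coefficients, while we need instability under perturbations that are uniformly small. The creation of a net drift by a varying diffusivity is the ratchet effect of \citet{buttiker}.

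\subsection{Why Can Data-Dependent Noise Hurt Generalization?}
A drift can be estimated from a path only up to the noise level. A diffusion matrix can be read off exactly, from the quadratic variation on an arbitrarily short interval. So the path of \eqref{sme} may reveal the whole sample at once, and only the marginals can be stable.

Without injected noise, even the marginals are not. Take $z$ uniform on $\{1,\dots,d\}$, $f(w;z)=Lw_z$, $W_0=0$ and $\beta=\infty$. At any positive time, the nonzero coordinates of $W_t$ are exactly the training examples.

For finite $\beta$, the issue is whether the process can measure its own quadratic variation and store the result in its position. It has a means of doing so, because a diffusing particle spends more time where it diffuses slowly. In a medium made of thin layers, the diffusivity across each layer decides how much time is spent there. This in turn decides the average diffusivity in the other directions. Layers can themselves be made of finer layers, so the effect can be iterated at no cost in the Lipschitz constant. When $\kappa<1$, the contributions of all scales form a convergent series. When $\kappa>16$, each scale can amplify the signal of the previous one, and an arbitrarily small change in $\Sigma_S$ becomes macroscopic.

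\section{Preliminaries}
\textbf{Notation:} Samples $S,S'$ are neighbors if they differ in one example. We write $\E_S,\Var_S,\Cov_S$ for empirical moments, $A:B=\tr(A^\top B)$, and $\|\cdot\|_F$ for the Frobenius norm. For vector and matrix fields, $\|\cdot\|_\infty$ is the supremum of the Euclidean and of the Frobenius norm, respectively. The standard Gaussian measure is $\gamma$, the quadratic Wasserstein distance is $\mathcal W_2$, and $D_H(p\|q)=\frac12\int(\sqrt p-\sqrt q)^2$. We set $\sgn0=0$. A function is \emph{smooth} if it has bounded derivatives of all positive orders. For non-smooth $f$, $\nabla f$ denotes a fixed measurable version of the gradient with $\|\nabla f\|\le L$. The initial point is independent of $S$. The letters $c,C$ denote universal constants unless we say otherwise.

All proofs use the rescaling $X_t=\sqrt{\beta/\eta}\,W_{\eta t}$ for $0\le t\le N$, and $\phi(x;z)=\beta f(\sqrt{\eta/\beta}\,x;z)$. Then $\|\nabla\phi\|^2\le2\kappa$, and
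\begin{equation}\label{scaled}
dX_t=b_S\,dt+\sqrt{2M_S}\,dB'_t+\sqrt2\,dB_t,\qquad b_S=-\E_S\nabla\phi,\quad M_S=\tfrac12\Cov_S(\nabla\phi).
\end{equation}
The generator is $A_S:\nabla^2+b_S\cdot\nabla$, where $A_S=I+M_S$. For neighbors $S,S'$,
\begin{equation}\label{sens}
\|M_S\|_F\le\tr M_S\le\kappa,\qquad \|b_S-b_{S'}\|\le\frac{2\sqrt{2\kappa}}n,\qquad \|M_S-M_{S'}\|_F\le\frac{6\kappa}n .
\end{equation}

\subsection{Stability and generalization}
The uniform stability $\epsilon_n$ of an output $W$ is the supremum of $|\E\ell(W;z)-\E\ell(W';z)|$ over $z$ and over runs $W,W'$ on neighboring samples. It satisfies $|\E\,\err(W)|\le\epsilon_n$ \citep{hardt}. Total variation is at most $\sqrt{2D_H}$, and $D_H$ does not increase under a common randomized map.

We also use a chain rule. Suppose two Markov chains have the same initial law, and their $k$-th kernels are within $D_H\le\delta_k$ from every state. Then their path laws are within $D_H\le\sum_k\delta_k$. To see this, integrate $\sqrt{pq}$ one coordinate at a time, starting from the last.

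\subsection{PAC-Bayesian theory}
Let $\mathcal P$ be a prior that does not depend on $S$, and let $n\ge8$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies \citep{maurer}
\begin{equation}\label{pb}
|\err(\mathcal Q)|\le\sqrt{\frac{\KL(\mathcal Q\|\mathcal P)+\log(2\sqrt n/\delta)}{2n}} .
\end{equation}

\subsection{Diffusion processes}
Solutions are understood in the weak sense. We use four standard facts.
\begin{itemize}
\item[(D1)] If $A$ and $b$ are bounded and measurable and $A$ is uniformly positive definite, then a diffusion with generator $A:\nabla^2+b\cdot\nabla$ exists from every point \citep[Section 2.6]{krylov}.
\item[(D2)] If, from every point, all solutions have the same one-time marginals on a fixed interval $[0,h]$, then the solution is unique in law and is a Markov process \citep[Chapter 6]{sv}.
\item[(D3)] For an adapted drift $v$, the law of $\sqrt2B_t+\int_0^tv_s\,ds$ has relative entropy at most $\frac14\E\int_0^t\|v_s\|^2ds$ with respect to the law of $\sqrt2B_t$ \citep{lehec}.
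\item[(D4)] The laws $\mu_s$ of the Ornstein--Uhlenbeck process $dZ=-Z\,ds+\sqrt2\,dB$ satisfy
\[
\mathcal W_2^2(\mu_s,\nu)\le\mathcal W_2^2(\mu_0,\nu)+2s\big(\KL(\nu\|\gamma)-\KL(\mu_s\|\gamma)\big)
\]
whenever $\mu_0$ and $\nu$ have finite second moments \citep[Chapter 11]{ags}.
\end{itemize}

\section{Ideal Case: Generalization Bounds for Smooth Objectives}
A change of drift acts on the gradient of the solution of the backward equation, and a change of diffusion matrix acts on its Hessian. For smooth objectives, both are controlled by energy estimates.

\begin{proposition}\label{smooth}
Let $f$ and $\ell$ be smooth, with $\|\nabla^2f\|_{\rm op}\le H$ and $\|\nabla\ell\|\le G$. For every $\kappa$, the output $W_T$ has
\[
\epsilon_n\le C\,\frac{L\sqrt{\beta T}}n\Big(1+\eta GL+\sqrt{\kappa\,\eta H(1+\eta H)}\Big).
\]
\end{proposition}

\begin{proof}
Interpolate linearly between the empirical measures of $S$ and $S'$, with parameter $\theta\in[0,1]$. Let $b_\theta,M_\theta$ be the corresponding coefficients and $\mathcal L_\theta$ the generator. The derivatives $\dot b_\theta,\dot M_\theta$ obey the bounds on the differences in \eqref{sens}.

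Fix $z$ and $\theta$. Let $u$ solve $\partial_tu+\mathcal L_\theta u=0$ with $u(N,x)=\ell(\sqrt{\eta/\beta}\,x;z)$. It has bounded derivatives. Apply It\^o's formula to $u$ along the process with parameter $\theta'$, and let $\theta'\to\theta$. This gives
\begin{equation}\label{duhamel}
\frac d{d\theta}\E\,\ell(W_T;z)=\E\int_0^N\big(\dot b_\theta\cdot\nabla u+\dot M_\theta:\nabla^2u\big)(t,X_t)\,dt .
\end{equation}
Since $u(t,X_t)$ is a martingale in $[0,1]$, we have $2\E\int_0^N\|\nabla u\|^2dt\le1/4$.

Write $M_\theta=\frac12\E_\theta[\sigma\sigma^\top]$, where $\E_\theta$ averages over the interpolated empirical measure and $\sigma=\nabla\phi-\E_\theta\nabla\phi$. Then $\E_\theta\|(D\sigma)v\|^2\le\eta^2H^2\|v\|^2$ and $\|Db_\theta\|_{\rm op}\le\eta H$. Differentiating the equation for $u$ gives
\begin{align*}
(\partial_t+\mathcal L_\theta)\|\nabla u\|^2
&=2\|\nabla^2u\|_F^2+\E_\theta\big[\|\nabla^2u\,\sigma\|^2-2\langle(D\sigma)\nabla u,\nabla^2u\,\sigma\rangle\big]-2\langle\nabla u,(Db_\theta)\nabla u\rangle\\
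&\ge2\|\nabla^2u\|_F^2-(\eta^2H^2+2\eta H)\|\nabla u\|^2 .
\end{align*}
Hence $2\E\int_0^N\|\nabla^2u\|_F^2dt\le G^2\eta/\beta+(\eta^2H^2+2\eta H)/8$. Now apply Cauchy--Schwarz in \eqref{duhamel}, and use $2\kappa N=\beta L^2T$ and $2\kappa\eta/\beta=\eta^2L^2$.
\end{proof}

This argument differentiates the coefficients, so it gives nothing as $H\to\infty$. The rest of the paper concerns bounds that do not involve $H$.

\section{Stability of the SME without Smoothness}
In this section, $b$ is any bounded measurable vector field and $M$ is any measurable field of symmetric matrices with $\|M\|_\infty<1$. We consider the generator $(I+M):\nabla^2+b\cdot\nabla$.

We first show that the transition density from any point, as a function of time and space together, is analytic in $(M,b)$. A nonnegative analytic family has a Lipschitz square root, which gives a quadratic Hellinger bound for one short step. The chain rule then adds up the steps.

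\subsection{An Equation for the Transition Density}
Fix $h>0$, and let $\omega(dt)=dt/(2\sqrt{2ht})$, a probability measure on $(0,2h)$. Let $\mathcal H=L^2(\omega\otimes\gamma)$. We use the same notation for vector and matrix fields. Let $H_\alpha$ be the orthonormal Hermite polynomials, and write $k=|\alpha|$ for the degree. For a matrix field $G$ and a vector field $V$, define the scalar functions $\mathcal RG$ and $\mathcal SV$ by their Hermite coefficients:
\begin{align*}
\langle(\mathcal RG)_t,H_\alpha\rangle_\gamma&=\int_0^t\Big(\frac st\Big)^{k/2}\langle G_s,\nabla^2H_\alpha\rangle_\gamma\,\frac{ds}{2s},\\
\langle(\mathcal SV)_t,H_\alpha\rangle_\gamma&=\int_0^t\Big(\frac st\Big)^{k/2}\langle V_s,\nabla H_\alpha\rangle_\gamma\,\frac{ds}{\sqrt{2s}} .
\end{align*}

\begin{lemma}\label{norms}
In every dimension, $\|\mathcal R\|\le1$ and $\|\mathcal S\|\le3\sqrt h$ on $\mathcal H$.
\end{lemma}

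\begin{proof}
The families $\{\nabla^2H_\alpha/\sqrt{k(k-1)}\}_{k\ge2}$ and $\{\nabla H_\alpha/\sqrt k\}_{k\ge1}$ are orthonormal in $L^2(\gamma)$. By Bessel's inequality, it suffices to bound one scalar operator on $L^2(\omega)$ for each $k$.

For $\mathcal R$, this operator is
\[
\varphi\mapsto\tfrac12\sqrt{k(k-1)}\int_0^1r^{k/2-1}\varphi(r\,\cdot)\,dr .
\]
The dilation $\varphi\mapsto\varphi(r\,\cdot)$ has norm at most $r^{-1/4}$. So the operator has norm at most $\sqrt{k(k-1)}/(k-\frac12)\le1$.

For $\mathcal S$, multiply functions by $t^{-1/4}$ to pass to $L^2(dt)$. For $s<t$ the kernel becomes
\[
\sqrt{\frac k{2t}}\Big(\frac st\Big)^{k/2-1/4}\le\sqrt{\frac k{2t}}\;e^{-k(t-s)/(4t)}\le\frac1{\sqrt{t-s}},
\]
where we used $\sqrt{2y}\,e^{-y}\le1$. Young's inequality bounds the norm by $2\sqrt{2h}$.
\end{proof}

Fix a starting point $x$. Evaluating $M$ and $b$ at $x+\sqrt{2t}\,y$ makes them functions of $(t,y)$. Put $\mathcal Kg=\mathcal R(Mg)+\mathcal S(bg)$.

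\begin{lemma}\label{fixed}
Suppose $q=\|M\|_\infty+3\sqrt h\|b\|_\infty<1$, and let $X$ be any solution started at $x$. For almost every $t\in(0,2h)$, the law of $Z_t=(X_t-x)/\sqrt{2t}$ has a density $g_t$ with respect to $\gamma$, and $g=(I-\mathcal K)^{-1}1$ in $\mathcal H$. In particular, the solution is unique in law and Markov.
\end{lemma}

\begin{proof}
The function $t^{k/2}H_\alpha((\cdot-x)/\sqrt{2t})$ is a polynomial annihilated by $\partial_t+\Delta$. For $k\ge1$ it vanishes at $(0,x)$, so It\^o's formula gives
\begin{equation}\label{moments}
\E H_\alpha(Z_t)=\int_0^t\Big(\frac st\Big)^{k/2}\E\Big[\frac{M(X_s):\nabla^2H_\alpha(Z_s)}{2s}+\frac{b(X_s)\cdot\nabla H_\alpha(Z_s)}{\sqrt{2s}}\Big]ds .
\end{equation}
Once we know that a density $g\in\mathcal H$ exists, this says $g=1+\mathcal Kg$. Since $\|\mathcal K\|\le q$ by Lemma~\ref{norms}, the formula for $g$ follows.

To prove existence, take $r\in(0,1)$ and an independent $\xi\sim\gamma$. Let $g^r_t$ be the density of $Z^r_t=rZ_t+\sqrt{1-r^2}\,\xi$ with respect to $\gamma$. The density of $\mathcal N(rz,(1-r^2)I)$ has squared $L^2(\gamma)$ norm $(1-r^4)^{-d/2}\exp(r^2\|z\|^2/(1+r^2))$. Therefore
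\[
\|g^r_t\|_{L^2(\gamma)}\le(1-r^4)^{-d/4}\,\E e^{\|Z_t\|^2/4}.
\]
The drift part of $Z_t$ is bounded, and its martingale part is sub-Gaussian with variance proxy $1+q<2$. So the right side is bounded uniformly in $t$, and $g^r\in\mathcal H$.

Let $M^r_t$ and $b^r_t$ be the conditional expectations of $M(X_t)$ and $b(X_t)$ given $Z_t^r$. Averaging over $\xi$ multiplies a Hermite polynomial of degree $j$ by $r^j$. Thus \eqref{moments} gives
\[
g^r=1+r^2\mathcal R(M^rg^r)+r\,\mathcal S(b^rg^r),
\]
and so $\|g^r\|_{\mathcal H}\le1/(1-q)$. The quantity $\|g_t^r\|_{L^2(\gamma)}^2=\sum_\alpha r^{2|\alpha|}(\E H_\alpha(Z_t))^2$ increases with $r$. Letting $r\uparrow1$ yields the density $g\in\mathcal H$.

By path continuity, $g$ determines all marginals on $[0,2h]$. The last claim follows from (D2).
\end{proof}

\subsection{From Analyticity to the Hellinger Distance}
Consider two pairs of coefficients, with transition kernels $p_t$ and $p'_t$, such that
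\begin{equation}\label{cond}
\|M\|_\infty,\|M'\|_\infty\le\kappa<1,\qquad \|b\|_\infty,\|b'\|_\infty\le\frac{1-\kappa}{12\sqrt h}.
\end{equation}

\begin{lemma}\label{onestep}
Let $\varepsilon=\|M-M'\|_\infty+3\sqrt h\|b-b'\|_\infty$. For every $x$,
\[
\frac1h\int_0^{2h}D_H\big(p_t(x,\cdot)\,\|\,p'_t(x,\cdot)\big)\,dt\le\frac{C\varepsilon^2}{(1-\kappa)^3}.
\]
\end{lemma}

\begin{proof}
Let $R=(1-\kappa)/(4\varepsilon)$. Since $D_H\le1$, we may assume $4\le R<\infty$. For complex $|\theta|\le R$, let $\mathcal K_\theta$ be the operator with coefficients $M+\theta(M'-M)$ and $b+\theta(b'-b)$. These coefficients have $q\le1-(1-\kappa)/2$. So $g_\theta=(I-\mathcal K_\theta)^{-1}1$ is analytic in $\theta$, with norm at most $2/(1-\kappa)$. By Cauchy's estimate,
\[
g_\theta=\sum_{j\ge0}a_j(\theta/R)^j,\qquad\|a_j\|_{\mathcal H}\le\frac2{1-\kappa}.
\]
Set $Q=\sum_j(1+j^2)2^{-j}|a_j|$, so that $\|Q\|_{\mathcal H}\le16/(1-\kappa)$.

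For real $\theta$, (D1) and Lemma~\ref{fixed} show that $g_\theta$ is a family of probability densities. Hence, for almost every $(t,y)$, the function $\psi(u)=\sum_ja_j(t,y)(u/2)^j$ is nonnegative at all rational $u\in[-1,1]$, and so on all of $[-1,1]$. It also satisfies $|\psi|,|\psi''|\le Q(t,y)$ there. For $|u|,|v|\le\frac12$, Taylor's formula gives
\[
0\le\psi(u+v)\le\psi(u)+v\psi'(u)+Qv^2/2 .
\]
Where $\psi(u)>0$, the choice $v=\pm\frac12\sqrt{\psi(u)/Q}$ yields $|\psi'(u)|\le\frac94\sqrt{Q\psi(u)}$. So $\sqrt\psi$ is $2\sqrt Q$-Lipschitz on $[-\frac12,\frac12]$.

The two kernels correspond to $u=0$ and $u=2/R$. Their densities therefore satisfy $(\sqrt{g_1}-\sqrt{g_0})^2\le16Q/R^2$. Integrate this, using $dt/h\le4\,\omega(dt)$.
\end{proof}

\begin{theorem}\label{paths}
Assume \eqref{cond}, and let $X,X'$ be the two diffusions with a common initial law. Let $t_1,\dots,t_m$ be independent of each other and of the processes, with $t_k$ uniform on $[(k-1)h,kh]$. Then the laws of $(t_k,X_{t_k})_{k\le m}$ and $(t_k,X'_{t_k})_{k\le m}$ satisfy
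\[
D_H\le\frac C{(1-\kappa)^3}\Big(mh\,\|b-b'\|_\infty^2+m\,\|M-M'\|_\infty^2\Big).
\]
\end{theorem}

\begin{proof}
With $t_0=0$, both sequences are Markov chains. Given $t_{k-1}$, the gap $t_k-t_{k-1}$ has a density at most $1/h$, supported in $[0,2h]$. Apply Lemma~\ref{onestep} and the chain rule.
\end{proof}

The first term is the one given by Girsanov's theorem. The second is the cost of $m$ independent Gaussian vectors whose covariances differ by $M-M'$. So at randomized observation times, measurable coefficients are no easier to tell apart than constant ones.

\subsection{Stability of the SME}

\begin{theorem}\label{stability}
Let $\|\nabla f\|\le L$ and $\kappa<1$. Then \eqref{sme} has a solution that is unique in law, and the following hold.
\begin{enumerate}
\item For every measurable $\ell$ with values in $[0,1]$, the output $W_\tau$ satisfies
\[
|\E\,\err(W_\tau)|\le\epsilon_n\le\frac C{(1-\kappa)^{5/2}}\cdot\frac{L\sqrt{\beta T}}n .
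\]
\item If $\ell$ is also $G$-Lipschitz, the same bound holds for $W_T$, with $T$ replaced on the right by $T+\eta\log(2+nG\sqrt{\eta/\beta})$.
\item There is a problem with $\E\,\err(W_\tau)\ge c\min\{1,L\sqrt{\beta T}/n\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $1/h=\lceil288/(1-\kappa)^2\rceil$. Since $\|b_S\|_\infty\le\sqrt2$, condition \eqref{cond} holds. Existence and uniqueness follow from (D1) and Lemma~\ref{fixed}. Theorem~\ref{paths} with $m=N/h$, together with \eqref{sens}, gives
\[
D_H\le\frac{CN(\kappa+\kappa^2/h)}{(1-\kappa)^3n^2}\le\frac{C\beta L^2T}{(1-\kappa)^5n^2}.
\]
A uniformly chosen one of the last $1/h$ observation times is uniform on $[N-1,N]$. This proves the first claim. The other two are proved in Appendix~\ref{app4}.
\end{proof}

\section{PAC-Bayesian Theory for the SME}
We now allow any $\kappa$ and any weak solution, chosen measurably in $S$. Let $X_0\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\ge0$, and put $\sigma_t^2=\sigma_0^2+2t$. The prior at time $t$ is $\mathcal N(0,\sigma_t^2I)$, the law of the process without data. Let $\rho_t$ be the law of $X_t/\sigma_t$. Write
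\[
X_t=X_0+\sqrt2B_t+\int_0^tb_s\,ds+U_t,\qquad U_t=\int_0^t\sqrt{2M_S(X_s)}\,dB'_s,
\]
with $b_s=b_S(X_s)$, and set $m_s=\E\tr M_S(X_s)$. All expectations in this section are conditional on $S$.

\subsection{Turning the Gradient Noise into a Drift}
An increment of $U$ at time $s$ can be delivered gradually over the remaining time. This makes early noise cheap.

\begin{lemma}\label{shift}
Let $t_0=N-1$ and $\mathcal I=\int_0^{t_0}m_s(N-s)^{-1}ds$. There is a law $\nu$ such that
\[
\KL(\nu\|\gamma)\le\frac12\int_0^{t_0}\E\|b_s\|^2ds+\mathcal I,\qquad \sigma_{t_0}^2\mathcal W_2^2(\rho_{t_0},\nu)\le2\mathcal I .
\]
\end{lemma}

\begin{proof}
Let $v_t=\int_0^t(N-s)^{-1}dU_s$. Integration by parts gives $U_{t_0}=\int_0^{t_0}v_t\,dt+v_{t_0}$. By It\^o's isometry, both $\E\|v_{t_0}\|^2$ and $\int_0^{t_0}\E\|v_t\|^2dt$ are at most $2\mathcal I$. Let $\nu$ be the law of $Y/\sigma_{t_0}$, where
\[
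Y=X_{t_0}-v_{t_0}=X_0+\sqrt2B_{t_0}+\int_0^{t_0}(b_t+v_t)\,dt .
\]
This coupling gives the transport bound. The entropy bound is (D3), applied conditionally on $X_0$.
\end{proof}

\subsection{Estimating the KL Divergence}
The integral $\mathcal I$ would diverge if we took $t_0=N$. In the last step we use the averaging over time instead.

\begin{lemma}\label{last}
For every $\nu$ with $\KL(\nu\|\gamma)<\infty$,
\[
\frac1e\int_{t_0}^N\KL(\rho_t\|\gamma)\,dt\le\sigma_{t_0}^2\mathcal W_2^2(\rho_{t_0},\nu)+2\KL(\nu\|\gamma)+\int_{t_0}^N\big(\E\|b_t\|^2+2m_t\big)dt .
\]
\end{lemma}

\begin{proof}
Divide $[t_0,N]$ into intervals $[t,t+h]$ of equal length. Let $\tilde\rho_{t+h}$ be the law of
\[
\tilde Z=\frac{X_t+\sqrt2(B_{t+h}-B_t)}{\sigma_{t+h}} .
\]
It is the Ornstein--Uhlenbeck evolution of $\rho_t$ for time $s=\log(\sigma_{t+h}/\sigma_t)$. Since $\sigma_N^2\le2\sigma_{t_0}^2$, we have $h\le2s\sigma_{t_0}^2\le2h$. Write $D(\mu)=\sigma_{t_0}^2\mathcal W_2^2(\mu,\nu)$. By (D4),
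\[
D(\tilde\rho_{t+h})\le D(\rho_t)+2h\KL(\nu\|\gamma)-h\KL(\tilde\rho_{t+h}\|\gamma).
\]

Let $\Psi$ be the optimal transport map from $\tilde\rho_{t+h}$, which has a density, to $\nu$. The vector $\tilde Z-\Psi(\tilde Z)$ is a function of $X_t$ plus a stochastic integral over $[t,t+h]$ against $B$. It is therefore orthogonal in $L^2$ to $U_{t+h}-U_t$. Couple $X_{t+h}/\sigma_{t+h}$ with $\Psi(\tilde Z)$, and split off the drift using $\|x+y\|^2\le(1+h)(\|x\|^2+\|y\|^2/h)$. We get
\[
\frac{D(\rho_{t+h})}{1+h}\le D(\tilde\rho_{t+h})+\int_t^{t+h}\big(\E\|b_s\|^2+2m_s\big)ds .
\]

Combine the two inequalities. Multiply the one for the interval starting at $t_0+kh$ by $(1+h)^{-k}\in[1/e,1]$, and sum over $k$. This proves the claim with $\sum h\KL(\tilde\rho_{t+h}\|\gamma)$ in place of the integral on the left. As $h\to0$, the law $\tilde\rho$ attached to the interval containing a given time $t$ converges weakly to $\rho_t$. Lower semicontinuity of $\KL$ and Fatou's lemma finish the proof.
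\end{proof}

\begin{theorem}\label{pacbayes}
Let $\|\nabla f\|\le L$, let $n\ge8$, and let $W_0$ be a centered isotropic Gaussian or zero. For every $\eta,\beta>0$, with probability at least $1-\delta$ over $S$,
\[
|\err(W_\tau)|\le\sqrt{\frac{\mathcal C_S+\log(2\sqrt n/\delta)}{2n}},
\]
where
\[
\mathcal C_S=3\beta\int_0^T\E\|\nabla F_S(W_t)\|^2dt+6\eta\beta\int_0^T\frac{\E\tr\Sigma_S(W_t)}{\max(\eta,T-t)}\,dt\le6\beta L^2T .
\]
\end{theorem}

\begin{proof}
Apply \eqref{pb} to the pair $(t,X_t)$. Under the prior, $t$ is uniform on $[N-1,N]$ and $X_t\sim\mathcal N(0,\sigma_t^2I)$. By Lemmas~\ref{shift} and~\ref{last}, the divergence is
\[
\int_{t_0}^N\KL(\rho_t\|\gamma)\,dt\le3\int_0^N\E\|b_s\|^2ds+12\int_0^N\frac{m_s\,ds}{\max(1,N-s)}=\mathcal C_S .
\]
The bound on $\mathcal C_S$ follows from $\|\nabla F_S\|^2+\tr\Sigma_S\le L^2$.
\end{proof}

Only the full gradient accumulates linearly in time. The total contribution of the gradient noise is at most $12\kappa(1+\log N)$.

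\section{Loss of Stability at Low Temperature}
Fix $\kappa>16$. Choose $16<\kappa_1<\kappa_2<\kappa$ and $c_0\in(0,1]$ with $\sqrt{2\kappa_2}+c_0<\sqrt{2\kappa}$. An example is $z=(y,\xi_1,\dots,\xi_J)$, uniform on $\{\pm1\}^{J+1}$. Thus $y$ is a random label and the $\xi_j$ are features unrelated to it. Put
\[
\bar y=\E_Sy,\qquad\kappa_S=\kappa_2(1-\bar y^2),\qquad
\theta_j=\begin{cases}+1,&\Cov_S(y,\xi_j)\ge0,\\-1,&\text{otherwise.}\end{cases}
\]
Call $S$ \emph{good} if $|\bar y|\le\frac12$ and $\kappa_S\ge\kappa_1$. We will construct an objective whose SME computes and stores all the signs $\theta_j$, for every good $S$. Note that there are only finitely many samples.

\subsection{Constructing Laminates}
We need a way to say that a rapidly oscillating function averages to zero along a diffusion. Let $A\succeq I$ be a bounded matrix field and $r$ a bounded function. Define $[r]_A$ as the infimum of all $\varepsilon$ for which there are $\chi_+,\chi_-\in C^2(\R^d)$ with
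\[
|\chi_\pm|\le\varepsilon,\qquad\|\nabla\chi_\pm\|\le\varepsilon,\qquad\pm r\le A:\nabla^2\chi_\pm+\varepsilon .
\]
For vectors and matrices, take the maximum over the entries. If $X$ has generator $A:\nabla^2+b\cdot\nabla$, then It\^o's formula and Doob's inequality give
\begin{equation}\label{avg}
\E\sup_{t\le N}\Big|\int_0^tr(X_s)\,ds\Big|\le C'[r]_A,
\end{equation}
where $C'$ depends only on $N$ and on bounds for $A$ and $b$.

\begin{definition}[Material]
Let $p(z)\in\R^d$ for each $z$. For each $S$, let $\bar A_S\succeq I$ be a constant matrix and $\bar b_S$ a constant vector. These data form a material with slope $p$, diffusivity $\bar A$, drift $\bar b$ and gradient bound $\lambda$ if there are smooth objectives $\phi^m$ such that
\[
\sup_{x,z}|\phi^m(x;z)-p(z)\cdot x|\to0,\qquad\limsup_m\ \sup_{x,z}\|\nabla\phi^m(x;z)\|\le\lambda,
\]
and their coefficients in \eqref{scaled} satisfy $\big[(A^m_S,b^m_S)-(\bar A_S,\bar b_S)\big]_{A^m_S}\to0$ for every $S$.
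\end{definition}

Every linear objective defines a material. Materials can be rotated and reflected. They can also be \emph{tilted}: adding $-v\cdot x$ to the objective, for a fixed vector $v$, adds $v$ to the drift and $-v$ to the slope. Tilting leaves the diffusivity unchanged and raises the gradient bound by at most $\|v\|$.

The next two lemmas are proved in Appendix~\ref{app6}.

\begin{lemma}[Patching]\label{patch}
Cut $\R^d$ into cells by finitely many periodic families of parallel hyperplanes. Assign to each cell one of finitely many materials with gradient bound $\lambda$, and let $(\hat A_S,\hat b_S)$ be the resulting piecewise constant coefficients. Suppose that $P(\cdot;z)$ is continuous, and affine on each cell with the slope of that cell's material. Then there are smooth objectives $\phi^m\to P$ uniformly, with $\limsup_m\sup\|\nabla\phi^m\|\le\lambda$, such that
\[
\big[\varphi\cdot\big((A_S^m,b_S^m)-(\hat A_S,\hat b_S)\big)\big]_{A^m_S}\to0
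\]
for every $S$ and every bounded $\varphi$ that is constant on each cell.
\end{lemma}

\begin{lemma}[Lamination]\label{laminate}
Let two materials have gradient bound $\lambda$, and suppose that their slopes $p_1(z),p_2(z)$ differ by a multiple of a fixed unit vector $e$. Let $\omega_1,\omega_2>0$ with $\omega_1+\omega_2=1$. Then there is a material with gradient bound $\lambda$, slope $\omega_1p_1+\omega_2p_2$, and coefficients
\[
(\bar A,\bar b)=\pi_1(\bar A_1,\bar b_1)+\pi_2(\bar A_2,\bar b_2),\qquad\pi_i\propto\frac{\omega_i}{e^\top\bar A_ie},\quad\pi_1+\pi_2=1 .
\]
\end{lemma}

We call this material the laminate with normal $e$ and volumes $\omega_1,\omega_2$. Volumes are equal unless specified. The weights $\pi_i$ are the fractions of time spent in the two kinds of layer, and they depend on $S$.

For a first example, let $|q(z)|\le1$ and laminate the two linear objectives $\pm\sqrt{2\kappa_2}\,q(z)\,e\cdot x$ with normal $e$. The result is a \emph{sawtooth} $\mathsf T(q,e)$. It has slope zero, drift zero and diffusivity $I+\kappa_2\Var_S(q)\,ee^\top$. In particular, $\mathsf T(y,e)$ has diffusivity $I+\kappa_See^\top$.

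We reserve one coordinate vector $e_*$ that is orthogonal to the directions of all sawteeth. Every material below has diffusivity one along $e_*$. So laminating with normal $e_*$ simply averages the coefficients.

\subsection{Amplifying the Empirical Covariance}

\begin{lemma}\label{amplifier}
For each $j$ there is a material with slope zero, drift zero and gradient bound $\sqrt{2\kappa_2}$ whose diffusivities $a_1,a_2$ along two fixed coordinates satisfy, for every good $S$,
\[
\theta_j(a_1-a_2)\ge\frac{\kappa_1-16}2,\qquad a_1+a_2\le\kappa_S+2 .
\]
\end{lemma}

\begin{proof}
Write $a_\pm=a_1\pm a_2$, and let $\zeta=1/(2n^2)$. Start from the laminate of $\mathsf T(\frac{y+\xi_j}2,e_1)$ and $\mathsf T(\sqrt{1-\zeta}\,\frac{y-\xi_j}2,e_2)$ with normal $e_*$. For good $S$ it has
\[
a_-=\frac{\kappa_2}2\Big(\Cov_S(y,\xi_j)+\zeta\Var_S\frac{y-\xi_j}2\Big),\qquad a_+\le2+\frac{\kappa_2}2\le2+\kappa_S .
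\]
The covariance is an integer multiple of $n^{-2}$. If it vanishes, the variance in the display is at least $\Var_S(y)/4>0$. So $a_-$ is nonzero and has sign $\theta_j$.

We now describe one round of amplification. Let $e_3,e_4$ be unused coordinates.
\begin{enumerate}
\item Laminate the current material, with volume $3/4$, and $\mathsf T(y,e_3)$, with volume $1/4$, using the normal $e_1$. The weights are in the ratio $3:a_1$. The diffusivities along $e_2,e_3,e_4$ are
\[
\frac{3a_2+a_1}{3+a_1},\qquad1+\frac{\kappa_Sa_1}{3+a_1},\qquad1 .
\]
\item Do the same with $\mathsf T(y,e_4)$ and a copy of the current material in which $e_1$ and $e_2$ are exchanged. The diffusivities along $e_2,e_3,e_4$ are
\[
\frac{3a_1+a_2}{3+a_2},\qquad1,\qquad1+\frac{\kappa_Sa_2}{3+a_2}.
\]
\item Laminate these two materials with normal $e_2$. The weights are proportional to $(3+a_1)(3a_1+a_2)$ and $(3+a_2)(3a_2+a_1)$. These two numbers sum to $D=12a_++2a_+^2+a_-^2$.
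\end{enumerate}
The resulting diffusivities along $e_3$ and $e_4$ are
\[
a_1'=1+\frac{\kappa_Sa_1(3a_1+a_2)}D,\qquad a_2'=1+\frac{\kappa_Sa_2(3a_2+a_1)}D .
\]
Hence $a_+'=2+\kappa_S(2a_+^2+a_-^2)/D\le2+\kappa_S$, and
\[
a_-'=\frac{3\kappa_S\,a_-}{12+2a_++a_-^2/a_+}.
\]
The sign of $a_-$ is preserved. Since $|a_-|\le a_+\le2+\kappa_S$,
\[
|a_-'|\ge\frac{3\kappa_S|a_-|}{16+2\kappa_S+|a_-|}.
\]
The right side is an increasing concave function of $|a_-|$. Its iterates from any positive value converge to its fixed point $\kappa_S-16$. Repeat the round with $e_3,e_4$ in the roles of $e_1,e_2$, and so on. As there are finitely many samples, a finite number of rounds suffices for all good $S$.
\end{proof}

A difference of diffusivities can be turned into a drift.

\begin{lemma}\label{ratchet}
There are $c_1=c_1(\kappa)>0$ and, for each good $S$, numbers $u_S,u_{S,j}\in[c_1,1]$ with the following property. Let $V$ and $e$ be orthogonal to $e_*$ and to the auxiliary coordinates used in Lemma~\ref{amplifier}, with $0<\|V\|\le1$ and $\|e\|=1$. Then there are materials with slope zero and gradient bound $\sqrt{2\kappa_2}+c_0$ whose drifts, for good $S$, are
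\[
u_SV\qquad\text{and}\qquad u_SV+u_{S,j}\,\theta_j\,e .
\]
\end{lemma}

\begin{proof}
Take two materials with slope and drift zero, whose diffusivities along a vector $v$ are $a_1$ and $a_2$. Tilt them to have drifts $-v$ and $v$, and laminate them with normal $v/\|v\|$. The result has slope zero and drift $\frac{a_1-a_2}{a_1+a_2}\,v$.

Apply this with $v=c_0V$ to $\mathsf T(y,V/\|V\|)$ and the zero objective. The drift is $c_0\frac{\kappa_S}{\kappa_S+2}V$. Apply it again with $v=c_0e$ to two copies of the material of Lemma~\ref{amplifier}. In one copy exchange $e$ with the first distinguished coordinate, and in the other with the second. The drift is $c_0\frac{|a_1-a_2|}{a_1+a_2}\theta_je$.

Finally, laminate the first result with either the zero objective or the second result, using the normal $e_*$. This halves both drifts.
\end{proof}

\subsection{Storing the Signs}
Lemma~\ref{ratchet} gives access to one sign at a time. Each sign must then be protected against the injected noise. We write it into a coordinate at a fine scale, and copy it to coarser and coarser scales as it ages.

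Let $\Lambda=\log(nN)$ and $\Delta_0=C_2\Lambda^2$. Let $K$ be the largest integer with $32\cdot4^K\Delta_0\le c_1N$, and assume $K\ge0$. Put
\[
J=4^K,\qquad r_k=C_3\,2^k\sqrt{\Delta_0\Lambda},\qquad v_k=2^{-k-1}\Lambda^{-1/2}.
\]
The constants $C_2,C_3$ will depend only on $\kappa$. We use a clock coordinate $x_0$ and memory coordinates $x_{j,k}$, for $1\le j\le J$ and $0\le k\le K$. Call stage $(j,k)$ \emph{active} when
\[
(3j+4^k)\Delta_0\le x_0<(3j+4^{k+1})\Delta_0 .
\]
For each $k$, at most $4^k$ stages are active at once. Define
\[
s_{j,k}=\sgn\sin\frac{\pi x_{j,k}}{2r_k},\qquad c_{j,k}=\sgn\cos\frac{\pi x_{j,k}}{2r_k}.
\]
The sign held by $x_{j,k}$ is $s_{j,k}$. A drift in the direction $\theta c_{j,k}$, with $\theta=\pm1$, moves $x_{j,k}$ toward the lattice $r_k(4\Z+\theta)$, where $s_{j,k}=\theta$.

Let $V(x)$ have clock component $1/2$. For each active stage with $k\ge1$, let its $(j,k)$ component be $v_ks_{j,k-1}c_{j,k}$. All other components are zero. Then $\|V\|^2\le\frac14+\frac K{4\Lambda}\le1$. The drift we want is
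\begin{equation}\label{target}
\hat b_S(x)=u_SV(x)+\sum_j\mathbf 1\{(j,0)\text{ is active}\}\;u_{S,j}\,\theta_j\,c_{j,0}\,e_{j,0}.
\end{equation}
It is constant on the cells cut out by $x_0\in\Delta_0\Z$ and $x_{j,k}\in r_k\Z$. The sum has at most one nonzero term. So Lemma~\ref{ratchet} supplies a material of slope zero for each cell, and finitely many materials suffice. Let $\phi^m$ be the objectives given by Lemma~\ref{patch} with $P=0$.

\begin{lemma}\label{storage}
For suitable $C_2,C_3$ and all large $m$, the following holds for every good $S$. With probability at least $1-1/n$, the solution of \eqref{scaled} with objective $\phi^m$ and $X_0=0$ has $s_{j,K}(X_t)=\theta_j$ for all $j\le J$ and all $t\in[N-1,N]$.
\end{lemma}

The proof is in Appendix~\ref{app6}. We can now state the lower bound.

\begin{theorem}\label{lower}
For every $\kappa>16$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $\eta\beta L^2=2\kappa$, $n\ge C_\kappa$ and $N\ge C_\kappa\log^2(nN)$. Then there are a data distribution, a smooth objective with $\|\nabla f\|\le L$, and a loss $\ell\in[0,1]$ such that the solution of \eqref{sme} from $W_0=0$ satisfies
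\[
\E\,\err(W_t)\ge c_\kappa\min\Big\{1,\ \frac L{\log(nN)}\sqrt{\frac{\beta T}n}\Big\}\qquad\text{for all }t\in[T-\eta,T].
\]
\end{theorem}

\begin{proof}
Take $\phi^m$ with $m$ so large that Lemma~\ref{storage} applies and $\|\nabla\phi^m\|^2\le2\kappa$. Use the classification loss
\[
\ell(x;z)=\frac12-\frac12\sgn\Big(y\sum_{j\le J}s_{j,K}(x)\,\xi_j\Big).
\]
Its population value is $1/2$ for every $x$.

Condition on labels $y_1,\dots,y_n$ that make $S$ good, and write $\xi_{ij}$ for feature $j$ of example $i$. For fixed $i$, the signs $y_i\theta_j\xi_{ij}$ are i.i.d.\ in $j$. Their mean $\mu_i$ depends on $i$ only through $y_i$. It is nonnegative because $\theta_j$ is nondecreasing in $y_i\xi_{ij}$. By Khintchine's inequality,
\[
\sum_i|y_i-\bar y|\,\mu_i=\E\Big|\sum_i(y_i-\bar y)\xi_{ij}\Big|\ge\sqrt{3n/8}.
\]
Since $|y_i-\bar y|\le3/2$, one of the two label classes has $\mu_i\ge0.4/\sqrt n$. Each class contains at least $n/4$ examples.

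The sign of a sum of $J$ i.i.d.\ signs with mean $\mu\ge0$ has expectation at least $c\min\{1,\mu\sqrt J\}$. Therefore
\[
\E\,\err(W_t)\ge c\min\{1,\sqrt{J/n}\}-\frac1n-\mathbb P(S\text{ is not good}).
\]
The last probability is exponentially small in $n$, and $J\ge c_1N/(128C_2\Lambda^2)$. Since $2\kappa N=\beta L^2T$, the theorem follows.
\end{proof}

The objectives in this theorem oscillate on very small scales, as Proposition~\ref{smooth} requires. On them the SME is not a faithful model of SGLD. Indeed, one step of SGLD is a mixture of $n$ Gaussians whose means lie within $O(\sqrt\kappa)$ standard deviations of each other. Replacing one of them changes the kernel by $e^{O(\kappa)}/n^2$ in $\chi^2$-divergence, so SGLD has stability $e^{O(\kappa)}\sqrt N/n$. At a fixed $\kappa>16$, the SME can thus have a constant generalization gap after $O(n\log^2n)$ steps, while the gap of the algorithm it models tends to zero. Theorem~\ref{stability} rules out such early overfitting for $\kappa<1$.

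\section{Conclusion}
We have determined the worst-case generalization error of the stochastic modified equation of SGLD on both sides of a transition in $\kappa=\eta\beta L^2/2$. For $\kappa<1$ it has order $L\sqrt{\beta T}/n$, as for Langevin dynamics, although the path laws on neighboring samples may be singular. For $\kappa>16$ it has order $L\sqrt{\beta T/n}$ up to one logarithm, and the faster rate needs a further assumption such as a Hessian bound. None of the upper bounds depends on the dimension. Theorem~\ref{paths} uses nothing about gradients, so it also applies to other data-dependent diffusion matrices that satisfy \eqref{cond}. The location of the transition within $[1,16]$, and whether it occurs at a single point, remain open.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
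\bibitem[Bensoussan et~al.(1978)]{blp} A.~Bensoussan, J.-L.~Lions and G.~Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem[Bogachev et~al.(2016)]{brs} V.~Bogachev, M.~R\"ockner and S.~Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J.\ Funct.\ Anal.} 271, 2016.
\bibitem[B\"uttiker(1987)]{buttiker} M.~B\"uttiker. Transport as a consequence of state-dependent diffusion. \emph{Z.\ Phys.\ B} 68, 1987.
\bibitem[Cordes(1956)]{cordes} H.~O.~Cordes. \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. \emph{Math.\ Ann.} 131, 1956.
\bibitem[Durmus et~al.(2019)]{dmm} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR} 20, 2019.
\bibitem[Eldan et~al.(2020)]{emz} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann.\ Probab.} 48, 2020.
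\bibitem[Farghly and Rebeschini(2021)]{farghly} T.~Farghly and P.~Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. \emph{NeurIPS}, 2021.
\bibitem[Futami and Fujisawa(2023)]{futami} F.~Futami and M.~Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. \emph{NeurIPS}, 2023.
\bibitem[Glaeser(1963)]{glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann.\ Inst.\ Fourier} 13, 1963.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Harel et~al.(2025)]{harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.
\bibitem[Krylov(1980)]{krylov} N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
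\bibitem[Lehec(2013)]{lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Stat.} 49, 2013.
\bibitem[Li et~al.(2020)]{liluoqiao} J.~Li, X.~Luo and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}, 2020.
\bibitem[Li et~al.(2017)]{litaie} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem[Maurer(2004)]{maurer} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[Mou et~al.(2017)]{mou} W.~Mou, L.~Wang, X.~Zhai and K.~Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. arXiv:1707.05947, 2017.
\bibitem[Nadirashvili(1997)]{nadirashvili} N.~Nadirashvili. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. \emph{Ann.\ Scuola Norm.\ Sup.\ Pisa} 24, 1997.
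\bibitem[Negrea et~al.(2019)]{negrea} J.~Negrea, M.~Haghifam, G.~K.~Dziugaite, A.~Khisti and D.~M.~Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem[Ren and Wang(2023)]{renwang} P.~Ren and F.-Y.~Wang. Entropy estimate between diffusion processes with application to nonlinear Fokker--Planck equations. arXiv preprint, 2023.
\bibitem[Safonov(1999)]{safonov} M.~V.~Safonov. Nonuniqueness for second-order elliptic equations with measurable coefficients. \emph{SIAM J.\ Math.\ Anal.} 30, 1999.
\bibitem[\c{S}im\c{s}ekli et~al.(2020)]{simsekli} U.~\c{S}im\c{s}ekli, O.~Sener, G.~Deligiannidis and M.~A.~Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. \emph{NeurIPS}, 2020.
\bibitem[Stroock and Varadhan(1979)]{sv} D.~W.~Stroock and S.~R.~S.~Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
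\bibitem[Talenti(1965)]{talenti} G.~Talenti. Sopra una classe di equazioni ellittiche a coefficienti misurabili. \emph{Ann.\ Mat.\ Pura Appl.} 69, 1965.
\bibitem[Tuci et~al.(2026)]{tuci} M.~Tuci, C.~Korkmaz, U.~\c{S}im\c{s}ekli and T.~Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
\bibitem[Wang and Mao(2024)]{wangmao} Z.~Wang and Y.~Mao. Two facets of SDE under an information-theoretic lens: generalization of SGD via training trajectories and via terminal states. \emph{UAI}, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section 4}\label{app4}

\noindent\textbf{Proof of Theorem~\ref{stability}, part 2}
\begin{proof}
Keep the observation windows of length $h$ up to time $N-h$. Then observe the process at one uniform time in each window $[N-2h_j,N-h_j]$, where $h_j=2^{-j}h$ and $1\le j\le j_*$. The gap to the previous observation has density at most $1/h_j$ on $[0,3h_j]$. So Lemma~\ref{onestep} applies with $2h_j$ in place of $h$, at the price of a factor two. By the chain rule, the two sequences of observations satisfy
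\[
D_H\le\frac{C\kappa(N+j_*)}{(1-\kappa)^5n^2}.
\]
Let $t$ be the last observation time, and let $\tilde X=X_t+\sqrt2(B_N-B_t)$. The law of $\tilde X$ is obtained from that of $(t,X_t)$ by a kernel that does not depend on the sample, so it obeys the same bound.

The difference $X_N-\tilde X$ consists only of drift and gradient noise. Since $\tr M_S\le\kappa$, we get $\E\|X_N-\tilde X\|\le C\sqrt\kappa\,2^{-j_*/2}$ in every dimension. In the rescaled variable, $\ell$ is $G\sqrt{\eta/\beta}$-Lipschitz. Take $j_*=\lceil2\log_2(2+nG\sqrt{\eta/\beta})\rceil$. Replacing $X_N$ by $\tilde X$ then changes the expected loss by at most $C\sqrt\kappa/n$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{stability}, part 3}
\begin{proof}
Let $d=n$ and $W_0=0$, and let $z=(j,y)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$. Take $f(w;z)=-Lyw_j$ and $\ell(w;z)=\frac12-\frac12\sgn(yw_j)$. Put $\mu_j=\frac1n\sum_iy_i\mathbf 1\{j_i=j\}$.

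Given $S$ and $\tau$, the coordinate $W_{\tau,j}$ is Gaussian with mean $L\tau\mu_j$ and variance at most $4\tau/\beta$. So every term of
\[
\err(W_\tau)=\frac12\sum_j\mu_j\,\E_{\mathcal A}\sgn W_{\tau,j}
\]
is nonnegative. Each index $j$ occurs exactly once in $S$ with probability at least $1/e$. In that case its term is at least $\frac cn\min\{1,L\sqrt{\beta T}/n\}$, because $\tau\ge T/2$.
\end{proof}

\subsection{Omitted Proofs in Section 6}\label{app6}
In the first two proofs, constants may depend on the dimension, the hyperplanes and the gradient bound. We use the following properties of $[\cdot]_A$.
\begin{itemize}
\item[(P1)] It is a seminorm, bounded by the supremum norm. If $|r|\le r'$, then $[r]_A\le[r']_A$.
\item[(P2)] Let $\psi\ge0$ be bounded and smooth, and suppose $A=A'$ on $\{\psi>0\}$. Then $[\psi r]_A\le C\|\psi\|_{C^2}[r]_{A'}$. To see this, use the functions $\psi\chi_\pm$.
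\item[(P3)] Let $\varphi$ be a continuous function of $e\cdot x$ with period $\rho$ and mean zero. Then $[\varphi\,e^\top Ae]_A\le\max(1,\rho)\int_0^\rho|\varphi|$. To see this, use $\pm\chi$, where $\chi$ is the periodic solution of $\chi''=\varphi$ with mean zero.
\item[(P4)] Let $E_\delta$ be the $\delta$-neighborhood of finitely many periodic families of hyperplanes. Then $[\mathbf 1_{E_\delta}]_A\le C\delta$, uniformly over fields $A\succeq I$ with a common bound.
\end{itemize}
For (P4), treat one family at a time. Let $e$ be its normal and $a=e^\top Ae\ge1$. Choose a continuous periodic $\varphi\ge\mathbf 1_{E_\delta}$ with mean $\bar\varphi\le C\delta$. Then $\mathbf 1_{E_\delta}\le(\varphi-\bar\varphi)a+\bar\varphi a$, and (P1) and (P3) apply.

\medskip
\noindent\textbf{Proof of Lemma~\ref{patch}}
\begin{proof}
Fix a small $\delta>0$. For each material $i$, with slope $p_i$, choose an objective $\phi_i$ from its defining sequence for which all the errors in the definition are at most $\delta^3$.

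Let $\vartheta$ be a symmetric smooth mollifier supported in the ball of radius $\delta$. Let $\Omega_i(r)$ be the set of points in cells of type $i$ that lie at distance at least $r$ from the hyperplanes. Put
\[
\psi_i=\mathbf 1_{\Omega_i(2\delta)}*\vartheta,\qquad\tilde\psi_i=\mathbf 1_{\Omega_i(4\delta)}*\vartheta,\qquad\phi=P*\vartheta+\sum_i\psi_i\,(\phi_i-p_i\cdot x).
\]
Then $\phi$ is smooth and $|\phi-P|\le C\delta$. Where $\psi_i>0$, the other cutoffs vanish and $P*\vartheta=P$, so
\[
\nabla\phi=(1-\psi_i)p_i+\psi_i\nabla\phi_i+(\phi_i-p_i\cdot x)\nabla\psi_i .
\]
Elsewhere $\nabla\phi$ is an average of slopes. Since $\|p_i\|\le\lambda$, we get $\|\nabla\phi\|\le\lambda+C\delta^2$.

Let $\Gamma$ be an entry of the coefficients $(A_S,b_S)$ of $\phi$. Let $\Gamma_i$, $\bar\Gamma_i$ and $\hat\Gamma$ be the corresponding entries for $\phi_i$, for material $i$ and for the piecewise constant field. On $\{\tilde\psi_i>0\}$ we have $\nabla\phi=\nabla\phi_i$, and $\sum_i\tilde\psi_i=1$ outside $E_{5\delta}$. Hence
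\[
\Big|\varphi(\Gamma-\hat\Gamma)-\sum_i\varphi\tilde\psi_i(\Gamma_i-\bar\Gamma_i)\Big|\le C\sup|\varphi|\cdot\mathbf 1_{E_{5\delta}} .
\]
Because $\varphi$ is constant on cells, the positive and negative parts of $\varphi\tilde\psi_i$ are smooth, with $C^2$ norm at most $C\delta^{-2}\sup|\varphi|$. By (P1), (P2) and (P4), $[\varphi(\Gamma-\hat\Gamma)]_{A_S}\le C\delta\sup|\varphi|$. Let $\delta\to0$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{laminate}}
\begin{proof}
Alternate the two materials in layers with normal $e$ and widths $\omega_1\rho$ and $\omega_2\rho$, where $\rho\le1$. The condition on the slopes gives a continuous piecewise affine $P$ with $|P-(\omega_1p_1+\omega_2p_2)\cdot x|\le2\lambda\rho$. Let $\phi^m$ be given by Lemma~\ref{patch}.

Fix $S$. Let $\Gamma^m,\hat\Gamma,\bar\Gamma$ be corresponding entries of the actual, the piecewise constant and the claimed coefficients. Put $a^m=e^\top A^me$, $\hat a=e^\top\hat Ae$ and $\varphi=(\hat\Gamma-\bar\Gamma)/\hat a$. The choice of the weights $\pi_i$ says exactly that $\varphi$ has mean zero over a period. Now
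\[
\Gamma^m-\bar\Gamma=(\Gamma^m-\hat\Gamma)+\varphi(\hat a-a^m)+\varphi a^m .
\]
The seminorms of the first two terms tend to zero by Lemma~\ref{patch}.

For the third term, mollify $\varphi$ at scale $\delta$. This changes it only on $E_\delta$. Apply (P3) and (P4), and let $\delta\to0$. We obtain $[\varphi a^m]_{A^m}\le\rho\sup|\varphi|$, and $\sup|\varphi|$ does not depend on $\rho$. A diagonal sequence with $\rho\to0$ defines the required material.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{storage}}
\begin{proof}
Fix a good $S$. There are finitely many, so it suffices to treat each one separately.

\emph{Passing to a limit.} Let $X^m$ be the solution with objective $\phi^m$, and let $Y^m$ be its martingale part. The coefficients are uniformly bounded, so the pairs $(X^m,Y^m)$ are tight. Let $(X,Y)$ be a weak limit point.

By (P4) and \eqref{avg}, the expected time that $X^m$ spends within $\delta$ of the hyperplanes is $O(\delta)$, uniformly in $m$. So $X$ spends no time on the hyperplanes, and the map $x\mapsto\int_0^\cdot\hat b_S(x_s)\,ds$ is continuous at almost every path of $X$. Lemma~\ref{patch} and \eqref{avg} then give
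\[
X_t=\int_0^t\hat b_S(X_s)\,ds+Y_t .
\]
Here $Y$ is a continuous martingale, and each of its coordinates has quadratic variation growing at rate at most $2(1+\kappa)$.

The event in the lemma is open in path space. By the portmanteau theorem, it is enough to show that every such $X$ belongs to it with probability at least $1-1/(2n)$.

\emph{The noise event.} Let $D_{j,k}(t)\le2r_k$ be the distance from the $(j,k)$ coordinate of $X_t$ to the lattice $r_k(4\Z+\theta_j)$. Away from the lattice, the distance function is piecewise linear and has only concave kinks. By the It\^o--Tanaka formula, if $D_{j,k}>0$ on $(s,t)$, then
\begin{equation}\label{tanaka}
D_{j,k}(t)\le D_{j,k}(s)-\int_s^t\iota_{j,k}(t')\,dt'+\tilde Y_{j,k}(t)-\tilde Y_{j,k}(s).
\end{equation}
Here $\iota_{j,k}$ is the drift of that coordinate toward the lattice. The martingale $\tilde Y_{j,k}$ obeys the same bound on its quadratic variation as the coordinates of $Y$.

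Consider the martingales $\tilde Y_{j,k}$ together with the clock coordinate of $Y$. There are at most $N^2$ of them. Apply the exponential maximal inequality on every interval with integer endpoints, and take a union bound. With probability at least $1-1/(2n)$, all their increments over all intervals $[s,t]\subset[0,N]$ are at most
\[
C_1\sqrt{\Lambda\max(1,t-s)}
\]
in absolute value, where $C_1$ depends only on $\kappa$. We work on this event. Put $C_3=32C_1/\sqrt{c_1}$, and choose $C_2$ large in terms of $C_1,C_3,c_1$.

\emph{The clock.} By \eqref{target}, the clock has constant drift $u_S/2\in[c_1/2,1/2]$. For large $C_2$, the noise bound has two consequences within $[0,N]$. The clock never falls $\Delta_0$ below an earlier value. And advancing by any distance $R\ge\Delta_0$ takes a time between $R$ and $4R/c_1$.

Let $\tau_{j,k}$ be the first time the clock reaches $(3j+4^k)\Delta_0$, or $N$ if it does not. Let
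\[
\bar\tau_{j,k}=\min\{N,\ \tau_{j,k}+256\cdot4^k\Delta_0/c_1\}.
\]
Then $\bar\tau_{j,k}\ge\tau_{j,k+3}$. By the choice of $K$,
\[
\tau_{j,K+1}\le28\cdot4^K\Delta_0/c_1\le\tfrac78N\le N-1,\qquad\bar\tau_{j,K}=N .
\]
Stage $(j,k)$ can be active only during $[\tau_{j,k},\tau_{j,k+2}]$. It is active without interruption from the first time the clock reaches $(3j+2\cdot4^k)\Delta_0$ until $\tau_{j,k+1}$. This stretch lasts at least $2\cdot4^k\Delta_0$.

\emph{Induction over the stages.} We claim that $D_{j,k}\le r_k/2$ on $[\tau_{j,k+1},\bar\tau_{j,k}]$, for $0\le k\le K$. In particular, $s_{j,k}=\theta_j$ on that interval.

Suppose that $k=0$, or that the claim holds for $k-1$. In the second case, $s_{j,k-1}=\theta_j$ whenever stage $(j,k)$ is active. In both cases, \eqref{target} shows that $\iota_{j,k}\ge0$ at almost all times, and that $\iota_{j,k}\ge c_1v_k$ at almost all active times.

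On $[\tau_{j,k},\bar\tau_{j,k}]$, the increments of $\tilde Y_{j,k}$ are at most
\[
16C_1\,2^k\sqrt{\Delta_0\Lambda/c_1}=r_k/2 .
\]
Over the uninterrupted active stretch, the integral of $\iota_{j,k}$ is at least
\[
2\cdot4^k\Delta_0\,c_1v_k=c_1\sqrt{C_2}\;2^k\sqrt{\Delta_0\Lambda}\ge3r_k .
\]
Since $D_{j,k}\le2r_k$, inequality \eqref{tanaka} forces $D_{j,k}$ to vanish at some time in $[\tau_{j,k},\tau_{j,k+1}]$. For any later $t\le\bar\tau_{j,k}$, apply \eqref{tanaka} from the last zero before $t$. This gives $D_{j,k}(t)\le r_k/2$ and proves the claim.

For $k=K$, the interval in the claim contains $[N-1,N]$, which completes the proof.
\end{proof}
\end{document}
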